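\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Robustness Beyond Regularization Is Intractable\\ for Support Vector Machines}
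\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A support vector machine (SVM) with margin $\gamma$ and an $L$-Lipschitz feature map withstands disturbances of its input of size up to $\gamma/L$. We show that, in the worst case over such kernels, this is within a factor of two of what any efficient algorithm can achieve. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner does noticeably better than a constant classifier at radius $(2+\alpha)\gamma/L$, even when some kernel classifier makes no error at a far larger radius. The learner may output any efficiently computable classifier. For the Gaussian kernel we prove that robust learning stays NP-hard if the learner may give up any constant factor of the radius, in every $\ell_p$ norm. Under a planted clique assumption it stays hard if the learner may give up a polynomial factor. These problems need only polynomially many samples, and without disturbances the SVM solves them efficiently.
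\end{abstract}

\section{Introduction}

The Support Vector Machine \citep{Boser92,Cortes95} learns a large-margin classifier in a kernel feature space in polynomial time, whatever the distribution of the data. \citet{Xu09} discovered that its regularizer is robustness in another form: a norm penalty has the same effect as a min-max optimization over disturbed samples. For a linear classifier these are disturbances of the samples themselves. For a kernel classifier they lie in the feature space, and they say something about the sample space only through the smoothness of the feature map. This passage can lose a great deal, since most directions in feature space correspond to no disturbance of the input. One would therefore hope to do much better by making robustness in the sample space the training objective. With the study of adversarial examples, this has become a main approach to robust learning \citep{Madry18}.

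There is no statistical obstacle. The sample complexity of robust learning is linear in the VC dimension \citep{Montasser26,Hanneke26}, and for a kernel classifier it is polynomial in the inverse margin. In this paper we address the computational question. Suppose that a very robust kernel classifier exists. Can an efficient algorithm produce \emph{some} classifier, of whatever form, that is comparably robust? The answer is no, and the details are as follows.

\begin{itemize}
\item We show that regularization is optimal up to a factor of two. With margin $\gamma$ and an $L$-Lipschitz feature map, the SVM is robust at every radius below $\gamma/L$. At radius $(2+\alpha)\gamma/L$ it is NP-hard to obtain robust error noticeably below $1/2$. This is so even if a kernel classifier is perfectly robust at radius $C\gamma/L$, for any constant $C$.
\item We prove hardness for the standard kernels. For the Gaussian kernel, and every other radial kernel that is valid in all dimensions, it is NP-hard to attain any constant fraction of the best radius. This holds for all $\ell_p$ norms, and also for the aggregated uncertainty sets of \citet{Xu09}.
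\item We show that for these kernels a factor polynomial in the dimension $n$ must be lost, if planted cliques in hypergraphs are hard to detect. The loss then lies between $n^{1/70}$ and $O(n^{1/2})$, where the upper bound is that of randomized smoothing.
\end{itemize}

\subsubsection*{Robustness and Computation}
Two kinds of computational lower bound for robust learning are closest to ours. The first restricts the output of the learner. \citet{Awasthi19} show that it is NP-hard to find a robust quadratic threshold function. Such a result does not apply to a learner that votes, smooths, cleans its input, or optimizes at test time. The distinction matters, because the known sample-efficient robust learners for general classes are of this \emph{improper} kind.

The second kind allows any output, and uses statistical queries or cryptography \citep{Bubeck19,Degwekar19}. There the disturbance removes an easy feature and leaves a problem that is hard to learn even from labeled examples. This cannot happen for kernel classifiers. Every disturbed distribution is still separable with a margin, so the SVM would learn it from samples.

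On the positive side, halfspaces can be learned robustly in polynomial time in the separable case \citep{Montasser20a}. Robust learning also reduces to ordinary learning if one can search through the disturbances \citep{Montasser20b,Montasser21}. Our results show that no polynomial-time algorithm can stand in for this search.

As far as we know, these are the first NP-hardness results for improper robust learning of a class that is efficiently learnable under every distribution. For ordinary improper learning there is evidence that standard reductions cannot prove NP-hardness \citep{Applebaum08}. Robustness gives a reduction something new, namely the right to test the classifier away from the training distribution. Our samples have two halves, and each half reveals the label. One half is robust. The other has a short hidden symmetry that reverses its label, and it is NP-hard to tell which half is which. Now present a point whose halves disagree. It is easy to generate, and it is a small disturbance of a clean sample, although we do not know of which one. A robust classifier has to side with the robust half, and so it identifies that half.

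We build the halves from the code that \citet{Arora97} attach to a label cover instance. What we add to their construction is an explicit decoder whose Lipschitz constant is controlled by the value of the instance. A hidden short vector that reverses a classifier also appears in the backdoors of \citet{Goldwasser22}, where it is planted by the party that trains the model.

\medskip\noindent{\bf Structure of the Paper:} Section~\ref{sec.reg} proves that regularization is nearly optimal. Section~\ref{sec.radial} treats radial kernels, and Section~\ref{sec.poly} proves the polynomial lower bound. Section~\ref{sec.conclude} lists what remains open. The appendix proves a known lemma used in Section~\ref{sec.poly}.

\medskip\noindent{\bf Notation:} Vectors are written in boldface, and $\|\cdot\|$ is the Euclidean or Hilbert norm. The sample space is $\X=[-1,1]^n$, and disturbed samples stay in $\X$. A kernel $k(\x,\x')=\langle\Phi(\x),\Phi(\x')\rangle$ always satisfies $k(\x,\x)\le1$. It is \emph{$L$-Lipschitz} if $\|\Phi(\x)-\Phi(\x')\|\le L\|\x-\x'\|$ on $\X$. We write $[1:d]$ for $\{1,\dots,d\}$.

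\section{Robust Learning and Regularization}\label{sec.reg}

Let $\PP$ be a distribution on $\X\times\{-1,+1\}$. The \emph{robust error} of a classifier $h:\X\to\{-1,+1\}$ at radius $\rho$ is
\[
R_\rho(h)\triangleq\PP\big(\exists\,\z\in\X:\ \|\z-\x\|\le\rho,\ h(\z)\ne y\big).
\]
One of the two constant classifiers has robust error at most $1/2$ at every radius.

\begin{definition}
The distribution $\PP$ is \emph{$(\gamma,r)$-separable} if there is a $\w$ with $\|\w\|\le1$ such that, almost surely, $y\langle\w,\Phi(\z)\rangle\ge\gamma$ for all $\z\in\X$ with $\|\z-\x\|\le r$.
\end{definition}

\begin{definition}
An \emph{efficient learner} is a randomized algorithm that receives the parameters of the problem and i.i.d.\ samples from $\PP$, runs in time polynomial in $n$ and $1/\gamma$, and outputs a circuit $h$. It is \emph{nontrivial at radius $\rho$} on a family of problems if, for some fixed polynomial $p$ and on every problem in the family, $R_\rho(h)\le 1/2-1/p(n)$ with probability at least $2/3$.
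\end{definition}

When the kernel is not fixed in advance, the learner also receives a formula of polynomial size for $\Phi$. The circuit $h$ need not have any connection with the kernel.

We begin with two known guarantees. The first combines the smoothness argument of \citet{Xu09} with a standard generalization bound. The second is the Perceptron argument used by \citet{Montasser21}.

\begin{proposition}\label{prop.upper}
Let $\PP$ be $(\gamma,r)$-separable for an $L$-Lipschitz kernel, and draw $m$ samples.
\begin{enumerate}
\item Let $h$ be the sign of $\langle\w,\Phi(\cdot)\rangle$, where $\w$ minimizes
\[
\frac{\|\w\|}{\sqrt m}+\frac1m\sum_{i=1}^m\max\big[1-y_i\langle\w,\Phi(\x_i)\rangle,\,0\big].
\]
With probability at least $2/3$, $R_{(1-\alpha)\gamma/L}(h)=O\big(1/(\alpha\gamma\sqrt m)\big)$ for all $\alpha\in(0,1)$.
\item A learner with unlimited time can achieve $\E\,R_r(h)\le1/(\gamma^2m)$.
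\end{enumerate}
\end{proposition}
\begin{proof}
The separating vector divided by $\gamma$ has objective value at most $1/(\gamma\sqrt m)$. So the minimizer has $\|\w\|\le1/\gamma$ and empirical hinge loss at most $1/(\gamma\sqrt m)$. With probability at least $2/3$, expected and empirical hinge losses differ by $O(1/(\gamma\sqrt m))$ throughout this ball \citep{Bartlett02}. If a disturbance of size $(1-\alpha)\gamma/L$ causes an error, then $y\langle\w,\Phi(\x)\rangle\le1-\alpha$, and the hinge loss at $\x$ is at least $\alpha$. Markov's inequality gives the first claim.

For the second, run the Perceptron from $\w=\mathbf{0}$. On each sample, search the ball of radius $r$ for a point $\z\in\X$ with $y\langle\w,\Phi(\z)\rangle\le0$, and add $y\Phi(\z)$ to $\w$ if there is one. At most $1/\gamma^2$ updates occur. In each round the probability of an update is at least the robust error of the current classifier. Output the classifier of a uniformly random round.
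\end{proof}

Thus regularization gives radius $\gamma/L$, while exact robust optimization gives radius $r$, which can be much larger. Our first theorem says that almost none of the difference is available to an efficient learner.

\begin{theorem}\label{thm.main}
Fix $\alpha>0$ and $C\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner is nontrivial at radius $(2+\alpha)\gamma/L$ for all $L$-Lipschitz kernels and all $(\gamma,C\gamma/L)$-separable distributions.

Unless NP has randomized quasi-polynomial time algorithms, the same holds with $C=2^{(\log n)^{1-\epsilon}}$, for every fixed $\epsilon>0$.
\end{theorem}

The proof starts from label cover. A \emph{game} $\G$ consists of a biregular bipartite graph with sides $V$ and $U$, two alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{vu}:\Sigma\to\Sigma'$ for each edge $(v,u)$. A labeling $\sigma$ gives each $v\in V$ a symbol of $\Sigma$ and each $u\in U$ a symbol of $\Sigma'$. The \emph{value} $\val(\G)$ is the largest fraction of edges on which a labeling can satisfy $\pi_{vu}(\sigma(v))=\sigma(u)$.

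\begin{fact}[\citealp{Arora98,Raz98,Feige98}]\label{fact.lc}
There is a constant $c>0$ with the following property. For every integer $\ell\ge1$, a 3CNF formula of size $s$ can be transformed in time $s^{O(\ell)}$ into a game with $|\Sigma|=7^\ell$, $|\Sigma'|=2^\ell$ and degrees at most $5^\ell$. Its value is $1$ if the formula is satisfiable, and at most $2^{-c\ell}$ otherwise.
\end{fact}

Let $N=|V|$. For $y\in\{-1,+1\}$, let $Q_y$ be the set of $\x\in\{-1,+1\}^{V\times\Sigma}$ such that
\begin{align*}
\text{(I)}\quad&\textstyle\prod_{a\in\Sigma}x_{v,a}=y\ \text{ for every }v\in V;\\
\text{(II)}\quad&\textstyle\text{for every }u\in U\text{ and }b\in\Sigma',\ \prod_{a\in\pi_{vu}^{-1}(b)}x_{v,a}\text{ is the same for all neighbors }v\text{ of }u.
\end{align*}
These are linear equations over $\mathbb{F}_2$. By Gaussian elimination we can test whether $Q_y$ is empty, and sample uniformly from it if it is not. The set $Q_{+1}$ contains the all-ones vector.

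To recover $y$ from a disturbed point we extend parity to $[-1,1]$ by the min-sum rule of iterative decoding \citep{Wiberg96}:
\[
\bigoplus_it_i\triangleq\Big(\prod_i\sgn(t_i)\Big)\min_i|t_i|,
\]
with value $1$ on the empty family. Define, on $[-1,1]^{V\times\Sigma}$,
\begin{equation}\label{eq.decoder}
g(\z)\triangleq\E_{u}\,g_u(\z),\qquad
g_u(\z)\triangleq\bigoplus_{b\in\Sigma'}\ \E_{v\sim u}\bigoplus_{a\in\pi_{vu}^{-1}(b)}z_{v,a}.
\end{equation}
Here $u$ is uniform in $U$ and $v$ is a uniform neighbor of $u$. Note that $|g|\le1$.

\begin{lemma}\label{lem.code}
For every game $\G$ the following hold.
\begin{enumerate}
\item $g=y$ on $Q_y$.
\item $|g(\z)-g(\x)|\le\sqrt{\val(\G)/N}\;\|\z-\x\|$ for all $\x,\z\in[-1,1]^{V\times\Sigma}$.
\item If $\val(\G)=1$, there is a set of $N$ coordinates, one for each $v$, whose negation maps $Q_y$ bijectively onto $Q_{-y}$ for both values of $y$.
\end{enumerate}
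\end{lemma}
\begin{proof}
On signs, $\oplus$ is the product. By (II) each inner average in \eqref{eq.decoder} is an average of equal signs, and by (I) the product of these signs over $b$ is $y$. This proves the first claim.

For the second, observe that
\begin{equation}\label{eq.xor}
\Big|\bigoplus_it_i-\bigoplus_it_i'\Big|\le\max_i|t_i-t_i'|.
\end{equation}
Indeed, if $t_it_i'>0$ for all $i$, this is the Lipschitz property of the minimum. If $t_jt_j'\le0$ for some $j$, the left side is at most $|t_j|+|t_j'|=|t_j-t_j'|$.

Put $\e=\z-\x$, and let $\e_v\in\R^\Sigma$ be its block at $v$. Two applications of \eqref{eq.xor} give
\[
|g_u(\z)-g_u(\x)|\le\max_{b}\ \E_{v\sim u}\max_{a\in\pi_{vu}^{-1}(b)}|e_{v,a}|,
\]
where an empty maximum is $0$. Let $\sigma(u)$ be a maximizing $b$, and set
\[
\theta_v\triangleq\max_{a\in\Sigma}\ \Pr_{u\sim v}\big[\pi_{vu}(a)=\sigma(u)\big].
\]
Labeling each $v$ by a maximizing $a$ shows that $\E_v\theta_v\le\val(\G)$. Since the graph is biregular, we may choose $v$ first and $u$ second. By the inequalities of Jensen and Cauchy--Schwarz,
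\begin{align*}
|g(\z)-g(\x)|&\le\E_v\Big(\E_{u\sim v}\sum_{a}e_{v,a}^2\,\mathbf{1}\big[\pi_{vu}(a)=\sigma(u)\big]\Big)^{1/2}\\
&\le\E_v\sqrt{\theta_v}\,\|\e_v\|\ \le\ \sqrt{\val(\G)}\cdot\frac{\|\e\|}{\sqrt N}.
\end{align*}

For the third claim, let $\sigma$ satisfy all edges, and negate the coordinates $(v,\sigma(v))$. Every product in (I) changes sign. A product in (II) changes sign exactly when $b=\sigma(u)$, whichever neighbor $v$ is used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Suppose that such a learner exists. Define $\eta\in(0,1)$ by $(2+\alpha)(1-\eta)=2$, and choose $\ell$ so that $\delta\triangleq2^{-c\ell}\le(\eta/C)^2$. Let $\psi_1,\psi_2$ be two formulas, exactly one of which is satisfiable. The first three steps determine which one.

\medskip\noindent Step 1: The distribution. Apply Fact~\ref{fact.lc} to both formulas. Taking disjoint copies of a game preserves its value, so we may assume that the two games have the same $N$. Let $Q^1_y,Q^2_y$ be their codes and $g^1,g^2$ their decoders. If some $Q^i_{-1}$ is empty, then $\psi_i$ is unsatisfiable by Lemma~\ref{lem.code}, and we are done. Otherwise let $\PP$ choose $y$ uniformly and then $\x=(\x^1,\x^2)$ uniformly from $Q^1_y\times Q^2_y$. We can sample from $\PP$ efficiently.

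\medskip\noindent Step 2: Separability. Let $\psi_i$ be the unsatisfiable formula. By Lemma~\ref{lem.code}, for every $(\x,y)$ in the support of $\PP$ and every $\z\in\X$,
\begin{equation}\label{eq.robust}
y\,g^i(\z^i)\ge1-\sqrt{\delta/N}\,\|\z^i-\x^i\|.
\end{equation}
Set
\[
\Phi(\z)\triangleq\frac{1}{\sqrt2}\big(g^1(\z^1),\,g^2(\z^2)\big),\qquad L\triangleq\frac1{\sqrt{2N}},\qquad\gamma\triangleq\frac{1-\eta}{\sqrt2}.
\]
Both games have value at most $1$, so this kernel is $L$-Lipschitz. We have $\gamma/L=(1-\eta)\sqrt N$. Within distance $C\gamma/L$ of $\x$, the right side of \eqref{eq.robust} is at least $1-C\sqrt\delta\ge1-\eta$. Hence $\PP$ is $(\gamma,C\gamma/L)$-separable, with $\w$ the $i$th unit vector. Moreover $(2+\alpha)\gamma/L=2\sqrt N$. With probability at least $2/3$, the learner therefore returns $h$ with $R_{2\sqrt N}(h)\le1/2-\beta$, where $\beta=1/p(n)$.

\medskip\noindent Step 3: Testing the classifier. Choose $y$ uniformly and $\z$ uniformly from $Q^1_y\times Q^2_{-y}$, and let
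\[
\Gamma(h)\triangleq\E\big[y\,h(\z)\big].
\]
Suppose that $\psi_2$ is satisfiable. Take $(\x,y)\sim\PP$ and negate the $N$ coordinates of $\x^2$ given by Lemma~\ref{lem.code}. This disturbance has norm $2\sqrt N$, and the result has exactly the law of $(\z,y)$. Hence
\[
\Gamma(h)\ge1-2R_{2\sqrt N}(h)\ge2\beta.
\]
If instead $\psi_1$ is satisfiable, disturbing $\x^1$ produces the law of $(\z,-y)$, and $\Gamma(h)\le-2\beta$. No satisfying assignment is needed to sample $(\z,y)$. So $O(1/\beta^2)$ evaluations of $h$ find the sign of $\Gamma(h)$ with probability $0.99$, and with it the satisfiable formula. Repeating the whole procedure and taking a majority makes the error probability exponentially small.

\medskip\noindent Step 4: Deciding satisfiability. We use the self-reduction argument of \citet{Selman79}. Given a formula, substitute both values for its first variable, run the procedure on the two results with a time limit, and keep the one it selects. If the time runs out, keep either. Continue until all variables are set, and accept if the assignment satisfies the original formula. An unsatisfiable formula is never accepted. If the current formula is satisfiable, then either both results are satisfiable and the choice is harmless, or exactly one is and we select it with high probability. Thus $\mathrm{NP}=\mathrm{RP}$.

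For the second statement take $\ell=\lceil(\log s)^b\rceil$ with $b$ a large constant. Then $\log n=O((\log s)^{b+1})$, so $\eta/\sqrt\delta\ge2^{(\log n)^{1-\epsilon}}$ for large $s$, and the algorithm runs in quasi-polynomial time.
\end{proof}

\section{Radial Kernels}\label{sec.radial}

The kernel in the last proof was designed for the purpose. We now fix a standard one. By a \emph{radial kernel} we mean
\[
k(\x,\x')=\int_0^\infty\exp\big(-s\|\x-\x'\|^2/n\big)\,\nu(ds),
\]
where $\nu$ is a fixed probability measure on $[0,\infty)$ that is not concentrated at $0$. By Schoenberg's theorem these are, up to normalization, all nonconstant continuous functions of $\|\x-\x'\|/\sqrt n$ that are positive definite in every dimension. They include the Gaussian, Laplace and Mat\'ern kernels, with bandwidth proportional to the diameter of $\X$. We need only one property of them.

\begin{lemma}\label{lem.poly}
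Fix a radial kernel and an integer $t$. Let $P$ be a polynomial of degree at most $t$ whose coefficients have absolute sum at most $A$. Suppose that almost surely $yP(\z)\ge1/4$ for all $\z\in\X$ within distance $r$ of $\x$. Then $\PP$ is $(\gamma,r)$-separable with $\gamma=c'/(An^{t/2})$, where $c'>0$ depends only on $t$ and $\nu$.
\end{lemma}
\begin{proof}
Expanding $\exp(2s\langle\x,\x'\rangle/n)$ gives a feature map into $L^2(\nu;\ell_2)$, with coordinates indexed by $s$ and a multi-index $J$:
\[
\Phi(\x)_{s,J}=e^{-s\|\x\|^2/n}\sqrt{(2s/n)^{|J|}/J!}\ \x^J.
\]
Choose $0<s_0\le s_1$ such that $I=[s_0,s_1]$ has $\nu(I)>0$. For $P=\sum_JP_J\x^J$, put $w_{s,J}=\mathbf{1}_I(s)P_J\sqrt{J!\,(n/2s)^{|J|}}$. Then $\|\w\|=O(An^{t/2})$, and
\[
\langle\w,\Phi(\z)\rangle=P(\z)\int_Ie^{-s\|\z\|^2/n}\,\nu(ds).
\]
On $\X$ the integral is at least $e^{-s_1}\nu(I)$. It remains to normalize $\w$.
\end{proof}

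The lemma does not depend on the norm in which distance is measured. In the next theorem, both separability and robust error refer to the $\ell_p$ norm.

\begin{theorem}\label{thm.radial}
Fix a radial kernel, $p\in[1,\infty]$ and $C\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner is nontrivial at radius $r/C$ on all $(\gamma,r)$-separable distributions.
\end{theorem}
\begin{proof}
Choose a constant $\ell$ with $\delta=2^{-c\ell}\le1/(16C^2)$, and construct $\PP$ as in Step 1 above. Let $\psi_i$ again be the unsatisfiable formula. We first find a radius $\rho$ with two properties: the negation used in Step 3 has $\ell_p$ norm $\rho$, and $y\,g^i\ge1/2$ within $\ell_p$ distance $C\rho$ of the samples. By \eqref{eq.robust}, the second property holds if the argument of $g^i$ moves by at most $2C\sqrt N$ in Euclidean norm. Let $\e$ be the disturbance of the $i$th half.

Suppose that $p\le2$, and take $\rho=2N^{1/p}$. The entries of $\e$ are at most $2$ in absolute value. So $\|\e\|_p\le C\rho$ implies
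\[
\|\e\|^2\le2^{2-p}\|\e\|_p^p\le4C^pN\le4C^2N.
\]

Suppose that $p>2$. Here we recode the samples and the test points. Replace each block $\x_v$ by the $2^{|\Sigma|}$ numbers $\langle\x_v,\boldsymbol\omega\rangle/|\Sigma|\in[-1,1]$, where $\boldsymbol\omega\in\{-1,+1\}^\Sigma$. Precede $g^i$ by the map that sends a block $\boldsymbol\xi$ to $|\Sigma|\,\E_{\boldsymbol\omega}[\xi_{\boldsymbol\omega}\boldsymbol\omega]$ and clips the result to $[-1,1]^\Sigma$. This map inverts the recoding. The negation now moves each of the $N2^{|\Sigma|}$ coordinates of one half by exactly $2/|\Sigma|$. Let $\rho$ be its $\ell_p$ norm. If $\|\e\|_p\le C\rho$, the mean square of the entries of $\e$ is at most $(2C/|\Sigma|)^2$. By Bessel's inequality, the decoded point moves by a squared distance of at most
\[
|\Sigma|^2\sum_{v}\E_{\boldsymbol\omega}\,e_{v,\boldsymbol\omega}^2\le4C^2N.
\]

In both cases each term $g^i_u$ is a continuous function of a bounded number of coordinates. Up to a renaming of coordinates, it belongs to a finite list that depends only on $\ell$. By the Weierstrass theorem, each function on the list is within $1/4$ of a polynomial on its cube. Averaging over $u$ gives a polynomial $P$ with $|P-g^i|\le1/4$ on $\X$, whose degree and absolute coefficient sum are bounded in terms of $\ell$ alone.

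Lemma~\ref{lem.poly} now shows that $\PP$ is $(\gamma,C\rho)$-separable for a known $\gamma=n^{-O(1)}$. A learner as in the statement would run in time polynomial in $n$ and be nontrivial at radius $\rho$. Steps 3 and 4 of the previous proof then give $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\citet{Xu09} bound the total disturbance over all samples, in place of each disturbance separately. The corresponding population error is
\[
\overline R_\rho(h)\triangleq\sup\big\{\Pr(h(\z)\ne y):\ \E\|\z-\x\|_p\le\rho\big\},
\]
where $\z\in\X$ may depend on $(\x,y)\sim\PP$ in any way. For this error the gap in radius becomes a gap in risk.

\begin{corollary}
Fix a radial kernel, $p\in[1,\infty]$ and $\epsilon\in(0,1)$. Consider the distributions on which a kernel classifier with margin $\gamma$ has $\overline R_\rho\le\epsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner achieves $\overline R_\rho(h)\le0.49$ with probability $2/3$ on all of them.
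\end{corollary}
\begin{proof}
Take $C=1/\epsilon$ in the proof of Theorem~\ref{thm.radial}. The separating classifier errs only when $\|\z-\x\|_p>C\rho$, which has probability at most $\epsilon$ by Markov's inequality. On the other hand, $R_\rho(h)\le\overline R_\rho(h)$ for every $h$.
\end{proof}

\begin{remark}
The appendix of \citet[arXiv version]{Xu09} states that, for a radial kernel, maximizing $\langle\w,\Phi(\cdot)\rangle$ over a ball in the sample space is the same as maximizing $\langle\w,\cdot\rangle$ over a ball in the feature space. That would make the search in Proposition~\ref{prop.upper} easy, but only the inequality ``$\le$'' is true. For $\w=\Phi(\x)$ the first maximum is $k(\x,\x)$ and the second is larger. The argument given there treats the feature space as the closure of the image of $\Phi$, when it is the closure of its span. The main results of that paper are unaffected.
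\end{remark}

\section{Polynomial Loss of Radius}\label{sec.poly}

An efficient learner does exist if it may give up a factor $O(\sqrt n)$ of the Euclidean radius. It is randomized smoothing \citep{Cohen19,Ashtiani23}. Add Gaussian noise of standard deviation $r/(2\sqrt n)$ to each coordinate, project onto $\X$, and train the SVM on the result. The noise exceeds $r$ in norm with exponentially small probability, so the SVM succeeds. At test time take a majority over such noise. A shift of norm $r/(4\sqrt n)$ changes the law of the noise by less than $1/5$ in total variation, so it cannot overturn a large majority.

In this section we show that a polynomial loss is necessary. The degree of the polynomial in Theorem~\ref{thm.radial} grows with $C$, so a different construction is needed. It rests on the five-partite, non-uniform form of the hypergraph planted clique conjecture \citep[see][]{Luo20}. Call two sequences of distributions \emph{indistinguishable} if every family of polynomial-size circuits accepts them with probabilities that differ by $o(1)$.

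\begin{assumption}\label{ass.pc}
For each fixed $\epsilon\in(0,1/2)$, the following two distributions on $0/1$ arrays indexed by $[1:d]^5$ are indistinguishable. The first is uniform. The second takes a uniform array and sets all entries in $K_1\times\dots\times K_5$ to $1$, where the $K_i$ are independent uniform subsets of $[1:d]$ of size $\kappa=\lceil d^{1/2-\epsilon}\rceil$.
\end{assumption}

\begin{theorem}\label{thm.poly}
Fix a radial kernel and $\beta\in(0,1/2)$. Under Assumption~\ref{ass.pc}, no efficient learner achieves $R_\rho(h)\le1/2-\beta$ at radius $\rho=r/n^{1/70}$, with probability $2/3$, on all $(\gamma,r)$-separable distributions.
\end{theorem}

A learner with many samples can exploit even an $o(1)$ advantage. To prevent this we use the hard-core lemma of \citet{Impagliazzo95}, in the form due to \citet{Maurer10}. The appendix contains a proof.

\begin{lemma}\label{lem.hardcore}
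Let $H,B$ be distributions on $\{0,1\}^D$, let $\eta,\xi\in(0,1)$, and let $S\ge1$. At least one of the following holds.
\begin{enumerate}
\item A circuit of size $\mathrm{poly}(S,D,1/\xi)$ distinguishes $H$ from $B$ with advantage at least $\eta$.
\item There are distributions $H'\le H/(1-\eta)$ and $B'\le B/(1-\eta)$ that no circuit of size $S$ distinguishes with advantage more than $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.poly}]
The samples again have two halves. Each half now consists of a tensor and a point at which to evaluate it. In the fragile half the tensor has a steep step close to that point. The step is flat to second order at both of its ends, and we show that this hides it from both sides.

Throughout, coordinates are rounded to $d$ binary places, and continuous distributions are simulated with polynomially many bits. The resulting errors are exponentially small, and we omit them.

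\medskip\noindent Step 1: The robust half. A half is a tuple $(T,\p_1,\dots,\p_5)$, where $T\in(\R^{d+1})^{\otimes5}$ and $\p_i\in\R^{d+1}$. Thus $n=\Theta(d^5)$. Its label is read by the polynomial
\[
P(T,\p_1,\dots,\p_5)\triangleq\langle T,\p_1\otimes\dots\otimes\p_5\rangle,
\]
which has degree $6$ and absolute coefficient sum at most $n$. Let $G$ be a tensor of independent standard Gaussians, and let $\lambda=120\sqrt d$. Let $H$ be the law of a half in which the $\p_i$ are independent uniform unit vectors and
\[
T=\p_1\otimes\dots\otimes\p_5+G/\lambda.
\]
For any law $F$ of a half and any sign $y$, write $yF$ for the law obtained by multiplying $T$ by $y$.

With probability $1-o(1)$, the inner product of $G$ with every product of five unit vectors is at most $12\sqrt d$. To see this, take a $1/10$-net of the sphere with at most $21^{d+1}$ points. The supremum is at most twice the maximum over products of net points, and a union bound shows that this maximum is at most $6\sqrt d$. On this event, after any disturbance of norm at most $r\triangleq0.01$,
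\begin{equation}\label{eq.honest}
P\ge(1-r)^5-(0.1+r)(1+r)^5>0.8.
\end{equation}
The half also lies in the cube with probability $1-o(1)$.

\medskip\noindent Step 2: The fragile half. Let $\tau=d^{-1/13}$ and $\vartheta=\arctan\tau$. Let $\Omega$ be the reflection of $\R^2$ that exchanges $(1,0)$ and $(\cos\vartheta,\sin\vartheta)$, and write $(s',t')=\Omega(s,t)$. We want a homogeneous quintic
\[
b(s,t)=\sum_{j=0}^5\binom5jc_js^{5-j}t^j
\]
such that $t^3$ divides $b-s^5$, and $(t')^3$ divides $b+(s')^5$. These conditions prescribe the value and first two derivatives of $u\mapsto b(1,\tau u)$. At $u=0$ they are those of the constant $1$. At $u=1$ they are those of $-(\cos\vartheta+\tau u\sin\vartheta)^5$. All six numbers are bounded by an absolute constant. By Hermite interpolation there is exactly one solution, and it satisfies
\begin{equation}\label{eq.coef}
c_0=1,\qquad c_1=c_2=0,\qquad|c_j|=O(\tau^{-j})\quad(j=3,4,5).
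\end{equation}
The quintic $-b\circ\Omega$ meets the same two conditions. By uniqueness, $b\circ\Omega=-b$.

For $i\in[1:5]$ let $(\p_i,\q_i)$ be independent uniform orthonormal pairs. Let $B$ be the law of $(T,\p_1,\dots,\p_5)$, where
\begin{equation}\label{eq.fragile}
T=\sum_{I\subseteq[1:5]}c_{|I|}\bigotimes_{i\in I}\q_i\otimes\bigotimes_{i\notin I}\p_i+G/\lambda,
\end{equation}
and each factor stands in its own position $i$. In the frames $(\p_i,\q_i)$, the sum is the symmetric five-linear form associated with $b$. Apply $\Omega$ in each of the five planes to obtain new frames $(\p_i',\q_i')$, which are again independent and uniform. Because $b\circ\Omega=-b$, the sum has the same expression in the new frames, with the opposite sign. Since $G$ and $-G$ have the same law, $(T,\p_1',\dots,\p_5')$ has law $-B$. So a disturbance of norm at most
\[
\sqrt5\,\vartheta=O(n^{-1/65})\le\rho
\]
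turns $yB$ into $-yB$, for large $d$.

\medskip\noindent Step 3: $H$ and $B$ are indistinguishable. We map the two distributions of Assumption~\ref{ass.pc}, with $\epsilon=0.003$, to $H$ and $B$. The first two operations are standard \citep{Ma15,Brennan18}.

Let $\mu=d^{-\epsilon}$, and let $\varphi_\mu$ be the density of $N(\mu,1)$. Replace each entry $1$ by a draw from $\varphi_\mu$, and each entry $0$ by a draw from the density proportional to $\max(2\varphi_0-\varphi_\mu,0)$. The negative part of $2\varphi_0-\varphi_\mu$ has mass $\exp(-\Theta(\mu^{-2}))$ at most. Up to $o(1)$ in total variation, we obtain a standard Gaussian array, to which $\mu\,\mathbf{1}_{K_1}\otimes\dots\otimes\mathbf{1}_{K_5}$ is added in the planted case. Adjoin $15$ fresh Gaussian arrays and apply a normalized Hadamard matrix of order $16$ to each entry. This yields $16$ arrays with independent noise and the same planted part, now of height $\mu/4$.

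Assign one array to each of the $16$ sets $I\subseteq[1:5]$ of size $j\ge3$, and contract its positions outside $I$ with $\mathbf{1}/\sqrt d$. The result $Y_I$ is a standard Gaussian tensor of order $j$. In the planted case it has the additional term $a_j\bigotimes_{i\in I}(\mathbf{1}_{K_i}/\sqrt\kappa)$, where
\[
a_j=\frac\mu4\,\kappa^{j/2}\Big(\frac{\kappa}{\sqrt d}\Big)^{5-j}\ge\frac14\,d^{\,j/4-5\epsilon}.
\]
By \eqref{eq.coef}, $\lambda|c_j|=O(d^{1/2+j/13})$, which is $o(a_j)$ for $j=3,4,5$. Put $\zeta_j=\lambda c_j/a_j$. Replace $Y_I$ by $\zeta_jY_I$ plus independent Gaussian noise of variance $1-\zeta_j^2$, so that the amplitude becomes $\lambda c_j$.

Now assemble a tensor indexed by $\{0,\dots,d\}^5$. Its block $I$ consists of the entries whose nonzero indices are exactly in the positions $I$. Fill this block with $Y_I$ if $|I|\ge3$, and with fresh standard Gaussians otherwise. Add $\lambda$ to the entry $(0,\dots,0)$ and divide the tensor by $\lambda$. Let every $\p_i$ be the basis vector with index $0$. Finally, for each $i$, apply an independent uniform orthogonal map to $\p_i$ and to position $i$ of the tensor. The output has law $H$ in the uniform case, and law $B$ in the planted case, by \eqref{eq.fragile}.

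Membership in the cube is an efficient test. It follows that both ends of the disturbance in Step 2 lie in the cube with probability $1-o(1)$.

\medskip\noindent Step 4: The two learning problems. Condition $H$ on the events of Step 1, and $B$ on the event just mentioned. This changes both by $o(1)$ in total variation. Apply Lemma~\ref{lem.hardcore} to the conditioned laws, with $\eta=\beta/8$ and with polynomials $S$ and $1/\xi$ to be chosen. For large $d$ the first alternative is excluded, and we obtain $H'$ and $B'$. They are within $\eta+o(1)$ of $H$ and $B$ in total variation.

Let $y$ be uniform. Under $\PP_1$ the sample has law $yH'\times yB'$, and under $\PP_2$ it has law $yB'\times yH'$. By \eqref{eq.honest} and Lemma~\ref{lem.poly}, both distributions are $(\gamma,r)$-separable with $\gamma=c'n^{-4}$. Suppose that a learner as in the statement exists, and that it uses $m=\mathrm{poly}(n)$ samples. Define
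\[
\Gamma(h)\triangleq\E\big[y\,h(\z)\big],\qquad\z\sim yH\times(-y)H.
\]
This quantity can be estimated by sampling.

Under $\PP_1$, apply the disturbance of Step 2 to the second half. Given $y$, the result is within $2\eta+o(1)$ of $yH\times(-y)B$ in total variation. By Step 3, replacing $B$ by $H$ changes the expectation of $y\,h$ by $o(1)$, uniformly over circuits of the size that the learner outputs. So $R_\rho(h)\le1/2-\beta$ implies
\[
\Gamma(h)\ge2\beta-4\eta-o(1)\ge\beta.
\]
Under $\PP_2$ it implies $\Gamma(h)\le-\beta$ in the same way.

Running the learner and estimating $\Gamma(h)$ therefore distinguishes $m$ samples of $\PP_1$ from $m$ samples of $\PP_2$ with advantage at least $0.3$. Exchange the $2m$ halves one at a time, and fix the other halves, the labels and the random bits. We obtain a circuit that distinguishes $H'$ from $B'$ with advantage at least $0.15/m$. Its size is bounded by a polynomial that depends on the learner but not on $H'$ or $B'$. Taking this polynomial for $S$, and $\xi=0.1/m$, gives a contradiction.
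\end{proof}

\section{Concluding Remarks}\label{sec.conclude}

For linear classifiers, robustness and regularization coincide. For kernel classifiers, robustness in the sample space can exceed by a large factor what regularization provides, and polynomially many samples suffice to attain it. We have shown that an efficient learner cannot attain it, whatever form its classifier takes. In the worst case over Lipschitz kernels, the equivalence thus returns in computational form: the radius that can be guaranteed in polynomial time is the radius of the regularized SVM, up to a factor of two.

Three gaps remain. We do not know where between $\gamma/L$ and $2\gamma/L$ the threshold lies. We do not claim that regularization is optimal for the Gaussian kernel in particular, for which the necessary loss of radius is located only between $n^{1/70}$ and $O(n^{1/2})$. Finally, the polynomial lower bound relies on Assumption~\ref{ass.pc}, and we do not know how to derive it from $\mathrm{NP}\ne\mathrm{RP}$.

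\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Lemma~\ref{lem.hardcore}]
We do not count negations in the size of a circuit. Suppose that the second alternative fails. The admissible pairs $(H',B')$ form a compact convex set, and there are finitely many circuits of size $S$. By the minimax theorem, some convex combination $F:\{0,1\}^D\to[0,1]$ of these circuits satisfies $\E_{H'}F-\E_{B'}F>\xi$ for all admissible pairs.

Let $q_H$ and $q_B$ be the quantile functions of $F$ under $H$ and $B$. Take for $H'$ the part of $H$ of mass $1-\eta$ on which $F$ is smallest. Take for $B'$ the part of $B$ of mass $1-\eta$ on which $F$ is largest. After normalizing both, we get
\[
\frac1{1-\eta}\int_0^{1-\eta}\big(q_H(u)-q_B(u+\eta)\big)\,du>\xi.
\]
Hence $q_H(u)>q_B(u+\eta)+\xi$ for some $u\in(0,1-\eta)$.

By Hoeffding's inequality and a union bound over the inputs, an average of $O(D/\xi^2)$ circuits of size $S$ is everywhere within $\xi/3$ of $F$. Accept when this average exceeds the midpoint of $q_H(u)$ and $q_B(u+\eta)$. The test accepts whenever $F\ge q_H(u)$, and rejects whenever $F\le q_B(u+\eta)$. So it accepts $H$ with probability at least $1-u$, and $B$ with probability at most $1-u-\eta$. This is the first alternative.
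\end{proof}

\end{document}
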